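# Contrastive representations of structured treatments without overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A text, image or product used as a treatment mixes latent factors that affect the outcome with factors that do not. When the non-causal factors are tied to the confounders, each unit can receive only a thin slice of the possible treatments, and back-door adjustment says nothing about the rest. We determine when the causal effect can still be recovered. Under two regularity conditions on treatment assignment, and for a generic response function, the conditional average treatment effect is identified if and only if no nonconstant feature of the treatment is a deterministic function of the confounders. The treatment distributions at different covariate values may be mutually singular, the mixing need only be measurable and injective, and one noisy scalar outcome suffices for any number of causal latents. Under uniform versions of the conditions, a contrastive algorithm estimates effects outside the support of the data at the ordinary regression rate.

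## 1 Introduction

Choosing which review to display or which molecule to test requires predicting the effect of a treatment on units that never received it. Corcoll et al. (2024) model such a treatment as an unknown mixture $T=m(T_C,T_{nC})$ of causal and non-causal latents. They warn that non-causal latents correlated with the confounders $X$ can bias effect estimates. They propose to remove these latents by pairing samples that have equal covariates and equal outcomes.

Their guarantee does not reach the case where this warning matters most. It assumes invertible structural equations and noise of full support, so every treatment can occur at every covariate value. Under this *overlap* condition, the regression $\mathbb E(Y\mid T,X)$ is already correct. At the population level, the bias in their Theorem 1 arises only when the noise in $T_{nC}=\beta X+\epsilon$ is degenerate. Their guarantee also needs a noiseless outcome that determines $T_C$, which a rating or a purchase does not.

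Take their example of a review whose tone affects sales and whose style does not. Any writer may praise or criticise, but each commands only a narrow range of styles. Almost every pairing of a review with a writer then lies outside the support of the data. The tone has overlap, but we do not know which part of the text is the tone. Can it be found, along with its effect?

We show that generically there is one obstruction: a feature of the treatment that the covariates determine exactly. Our contributions are:

1. A necessary and sufficient condition for identifying the causal effect without treatment overlap, under which the causal latents are identified too (Theorems 1 and 3).
2. An inequality that bounds error on unobserved treatment–covariate pairs by error on observed pairs, even when their distributions are mutually singular (Theorem 2).
3. A contrastive algorithm whose squared error on unobserved pairs is of order $\log M/n$, where $M$ is a covering number (Theorem 4).

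These results assume no additivity, low rank or analyticity of the response.

## 2 Background and definitions

All spaces are standard Borel, and $P_Z$ denotes the law of $Z$.

**Definition 1 (Structured-treatment model).** The observed variables are $(T,X,Y)$. The treatment is $T=m(T_C,T_{nC})$ for an injective Borel map $m$, with inverse $t\mapsto(c(t),n(t))$. The outcome is generated from $T_C$, $X$ and independent noise, with *response*
$$f(c,x)=\mathbb E\big(Y\mid \mathrm{do}(T_C=c),X=x\big).$$
We require *latent overlap*: $P_{T_C,T_{nC},X}$ and $P_{T_C}\otimes P_{T_{nC},X}$ have the same null sets.

Latent overlap holds in the model of Corcoll et al. as soon as $T_C$ has a positive density given $X$. It leaves the joint law of $(T_{nC},X)$ unrestricted.

Write $\mu(t,x)=f(c(t),x)$. The conditional average treatment effect (CATE) is
$$\tau(t,t',x)=\mu(t,x)-\mu(t',x).$$
It is *identified* if every model in Definition 1 with the same law of $(T,X,Y)$ has the same $\tau$, almost everywhere for $P_T\otimes P_T\otimes P_X$.

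In the true model, $Y$ is scalar, $T_C$ has a positive density on $\mathcal C=[-1,1]^d$, $X$ takes values in $\mathcal X=[-1,1]^p$, and $f$ belongs to the Banach space $\mathbb B=C^2(\mathcal C\times\mathcal X)$. Competing models may have any latent spaces and need not be continuous.

**Definition 2 (Generic response).** A subset of $\mathbb B$ is *negligible* if it is null for every Gaussian measure with full support (Phelps, 1978). A property holds for *generic* $f$ if it fails only on a negligible set.

So a generic property holds almost surely under every Gaussian process prior with full support in $\mathbb B$. Our exceptional sets depend only on the law of $(T,X)$, which we call the *design*.

**Definition 3 (Separated design).** A design is *separated* if $\alpha(T)=\beta(X)$ almost surely implies that $\alpha(T)$ is almost surely constant.

Call $P_{X\mid T=t}$ the *audience* of $t$, and define $\mathsf Q:L^2(P_T)\to L^2(P_X)$ by $\mathsf Qu=\mathbb E(u(T)\mid X)$. We use two conditions on the design.

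- **(A1)** For every $\varepsilon>0$ there is a rectangle $E\times F$ of probability at least $1-\varepsilon$ such that $1_F\mathsf Q1_E$ is compact.
- **(A2)** Almost every audience has no atoms.

Condition (A1) holds whenever the design has a density with respect to $P_T\otimes P_X$. Indeed, truncating the density gives Hilbert–Schmidt operators. By Egorov's theorem, the row and column integrals of the remainder tend to zero uniformly on a large rectangle, and Schur's test gives convergence in norm. Example 1 shows that (A1) also covers singular designs.

For quantitative results we call a design *regular* if (A2) holds, $\mathsf Q$ is compact, and audiences are uniformly spread in the following sense. There are a compact $\mathcal N\subset\mathbb R^q$, a Lipschitz map $\xi:\mathcal N\times[0,1]\to\mathcal X$ injective in its second argument, and a positive function $\zeta$, such that for almost every $t$ some $\nu\in\mathcal N$ satisfies
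$$\Pr\big(|X-\xi(\nu,u)|<\delta\mid T=t\big)\ge\zeta(\delta)\qquad\text{for all }u\in[0,1],\ \delta>0 .$$

## 3 The problem

Back-door adjustment determines $\mu$ only $P_{T,X}$-almost everywhere. This can leave almost every pair undetermined.

**Example 1 (Many non-causal latents, one noise variable).** Let $X$ be uniform on the torus $(\mathbb R/\mathbb Z)^r$, $r\ge2$, smoothly embedded in $\mathcal X$. Put
$$T_{nC}=X+(\epsilon,\epsilon^2,\dots,\epsilon^r),$$
with $\epsilon$ uniform on $[0,1)$ and independent of $(T_C,X)$. Let $T_C$ have a continuous positive density $\varrho(c\mid x)$.

Two different translates of this curve meet in at most four points, as its first two coordinates show. So the laws $P_{T\mid X=x}$ are pairwise singular. Moreover, two styles share at most four covariate values, however large $d$ is.

The design is nevertheless regular and separated. Averaging along the curve is a Fourier multiplier that tends to zero, by van der Corput's lemma, so it is compact. Approximating $\varrho$ uniformly by finite sums of products shows that $\mathsf Q$ is compact. Each audience has a density bounded above and below along a translate of the reflected curve. Finally, by latent overlap a bounded function shared by $T$ and $X$ is shared by $T_{nC}$ and $X$. It is constant because the multiplier has modulus below one at every nonzero frequency.

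Two things can go wrong without overlap. The effect may not be identified, and a representation that looks perfect may still be biased.

**Theorem 1.** *For generic $f$ the following hold.*

*(a) If the design is not separated, the CATE is not identified.*

*(b) In Example 1 with $\varrho$ constant, there is a representation $\psi(T)$ that is independent of $X$ and satisfies $\mathbb E(Y\mid\psi(T),X)=\mathbb E(Y\mid T,X)$, yet gives the wrong CATE under back-door adjustment.*

*Proof.* The responses that are even in $c$ for $P_X$-almost every $x$ form a proper closed subspace, which is negligible. Take $f$ outside it.

(a) Some nonconstant sign is both a function of $T$ and a function of $X$. By latent overlap and Fubini's theorem it can be written $\alpha(T_{nC})=\beta(X)\in\{\pm1\}$. Define
$$T_C'=\alpha(T_{nC})T_C,\qquad m'(c,n)=m(\alpha(n)c,n),\qquad f'(c,x)=f(\beta(x)c,x),$$
and transform the outcome equation in the same way. This model has latent overlap and the same observed law. It predicts $f(\alpha(n(t))\beta(x)c(t),x)$ at $(t,x)$. When $\alpha(n(t))\ne\beta(x)=\alpha(n(t'))$, the two CATEs differ by $f(-c(t),x)-f(c(t),x)$. This is nonzero with positive probability.

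(b) Let $N_1,N_2$ be the first two coordinates of $T_{nC}$. Let $\alpha$ equal $1$ on half of the circle and $-1$ on the other half. Then $\psi(T)=(N_1,\alpha(N_2)T_C)$ is independent of $X$. Since $\epsilon=N_1-X_1$ modulo one, $N_2$ is a function $\eta(N_1,X)$. The regression on $(\psi,X)$ is therefore $f(\alpha(\eta(\psi_1,x))\psi_2,x)$, and it equals $\mu$ on the data. For independent $t$ and $x$ it equals $f(\pm c(t),x)$, each sign having probability one half given $(c(t),x)$. The CATE is wrong as in (a). ∎

So balancing the representation and fitting the outcome do not suffice. Section 5 gives a condition that does.

## 4 Matching outcomes forces matching causal latents

Corcoll et al. infer equal causal latents from equal covariates and equal outcomes. For a single pair this fails when $d\ge2$, because one equation cannot determine $d$ unknowns. We impose the matching condition on all pairs at once.

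Imagine rewriting every review $t$ so that it has tone $\sigma(t)$ and keeps its style. Suppose that, at each covariate value, all the rewritten reviews that can occur have the same expected outcome. We show that they must all have the same tone.

Write $\|\cdot\|$ for the $L^2$ norm, $\nabla$ for the gradient in the first argument, $\sigma$ for $\sigma(T)$, and $\Pi Z=Z-\mathbb E(Z\mid X)$. Put
$$\gamma_t(f)=\inf_{c\ne c'}\frac{\|f(c,\cdot)-f(c',\cdot)\|_{L^2(P_{X\mid T=t})}}{|c-c'|},\qquad \gamma(f)=\operatorname*{ess\,inf}_t\gamma_t(f).$$
Both are continuous in $f$.

**Theorem 2.** *Let the design be separated and satisfy (A1) and (A2). For generic $f$ the following hold.*

*(a) $\gamma_T(f)>0$ almost surely. If $\sigma$ is a Borel map into $\mathcal C$ and $f(\sigma(T),X)$ is almost surely a function of $X$, then $\sigma(T)$ is almost surely constant.*

*(b) If the design is regular, then $\gamma(f)>0$, and there is $K<\infty$ such that*
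$$\mathbb E\,|f(\sigma(T'),X)-y(X)|^2\le K\;\mathbb E\,|f(\sigma(T),X)-y(X)|^2 \tag{1}$$
*for all Borel $\sigma$ into $\mathcal C$ and all $y\in L^2(P_X)$. Here $T'\sim P_T$ is independent of $(T,X)$.*

The unknown $\sigma$ ranges over an infinite-dimensional set, so counting dimensions does not apply directly. We use compactness to leave finitely many degrees of freedom. We then use (A2) to produce more constraints than that number. The proof takes four lemmas.

**Lemma 1.** *Let $\Sigma$ be a Polish space and $Z\subset\mathbb B\times\Sigma$ a Borel set. Suppose that for every dense subspace $H\subset\mathbb B$, each point of $Z$ has an open neighbourhood $U$, elements $w_1,\dots,w_k\in H$, a map $\Lambda:\Sigma\to\mathbb R^{k-1}$ and a constant $K$ such that*
$$|\theta|\le K|\Lambda(\rho)-\Lambda(\rho')|\quad\text{whenever }(f,\rho),\ (f+\theta\cdot w,\rho')\in Z\cap U. \tag{2}$$
*Then the projection of $Z$ to $\mathbb B$ is negligible.*

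*Proof.* Fix a Gaussian measure $\mathsf G$ with full support. Its Cameron–Martin space $H$ is dense, and translation by an element of $H$ preserves null sets (Bogachev, 1998).

Countably many of the neighbourhoods $U$ cover $Z$. The projection $S$ of $Z\cap U$ is analytic, hence universally measurable. By (2), for each $f$ the set $\{\theta\in\mathbb R^k:f+\theta\cdot w\in S\}$ is a Lipschitz image of a subset of $\mathbb R^{k-1}$, so it is Lebesgue null. Fubini's theorem gives $\mathsf G(S-\theta\cdot w)=0$ for some $\theta$. Hence $\mathsf G(S)=0$. ∎

**Lemma 2.** *Under (A2), generic $f$ has $\gamma_T(f)>0$ almost surely. For a regular design, generic $f$ has $\gamma(f)>0$.*

*Proof.* Let $\mathcal N\subset\mathbb R^q$ be compact and $k=q+3d+1$. Let $\xi_1,\dots,\xi_k:\mathcal N\to\mathcal X$ be Lipschitz, with distinct values at each point. For $\rho=(\nu,c,c',e)$ with $|e|=1$, put
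$$G_j(f,\rho)=\int_0^1 e\cdot\nabla f\big(c+u(c'-c),\xi_j(\nu)\big)\,du .$$
The map $G$ is linear in $f$ and Lipschitz in $\rho$. For fixed $\rho$ it maps $\mathbb B$ onto $\mathbb R^k$, as functions of the form $(e\cdot z)b(x)$ show. Given $\rho^0$, choose $w_j\in H$ so that the vectors $G(w_j,\rho^0)$ form a basis.

Two zeros $(f,\rho)$ and $(f+\theta\cdot w,\rho')$ of $G$ satisfy $G(\theta\cdot w,\rho')=G(f,\rho)-G(f,\rho')$. This gives (2) locally, with $\Lambda(\rho)=\rho$. So $G(f,\cdot)$ has no zero for generic $f$.

By compactness and uniform continuity there are then $\gamma_0,\delta>0$ with the following property. For all $\nu,c,c'$, some $j$ satisfies
$$|f(c,x)-f(c',x)|\ge\gamma_0|c-c'|\quad\text{whenever }|x-\xi_j(\nu)|<\delta .$$
For a regular design, take $\xi_j=\xi(\cdot,j/k)$ to get $\gamma(f)\ge\gamma_0\sqrt{\zeta(\delta)}$.

For the first claim, fix $t$ with an atomless audience. Let $\mathcal N$ be a point and let the $\xi_j$ be distinct points in the support of that audience. Then $\gamma_t(f)>0$ for generic $f$. Apply Fubini's theorem to $P_T\otimes\mathsf G$ for each $\mathsf G$. ∎

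**Lemma 3.** *Let $\mathsf Q$ be compact. Let $\Phi(z,x)$ be defined for $z$ in $\mathcal C$ or $\mathbb R^d$, with $\nabla\Phi$ bounded and uniformly Lipschitz in $x$. Then the functions*
$$\frac{\mathbb E\big(\Phi(\sigma',X)-\Phi(\sigma,X)\mid X\big)}{\|\sigma'-\sigma\|},\qquad\sigma\ne\sigma'\text{ in }L^2(P_T),$$
*form a relatively compact subset of $L^2(P_X)$.*

*Proof.* Given $\varepsilon>0$, partition $\mathcal X$ into finitely many small cells $I_l$ and choose $x_l\in I_l$. Then $\Phi(\sigma',X)-\Phi(\sigma,X)$ is within $\varepsilon|\sigma'-\sigma|$ of $\sum_l1_{I_l}(X)u_l(T)$, where $u_l=\Phi(\sigma',x_l)-\Phi(\sigma,x_l)$. This sum has conditional expectation $\sum_l1_{I_l}\mathsf Qu_l$, and $\|u_l\|\le\sup|\nabla\Phi|\,\|\sigma'-\sigma\|$. So the set lies within $\varepsilon$ of a compact set, for every $\varepsilon$. ∎

The next lemma is the main step. It treats the matching equation and its linearisation together.

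**Lemma 4.** *Let $\mathsf Q$ be compact and let (A2) hold. Outside a negligible set, every $f$ with $\gamma(f)>0$ has both of the following properties.*

*(i) If $\sigma$ takes values in $\mathcal C$ and $\Pi f(\sigma,X)=0$, then $\Pi\sigma=0$.*

*(ii) If $c\in\mathcal C$, $\sigma\in L^2(P_T;\mathbb R^d)$ and $\Pi[\nabla f(c,X)\cdot\sigma]=0$, then $\Pi\sigma=0$.*

*Proof.* In case (i) put $f_c=f$, with $c\in\mathcal C$ a dummy parameter. In case (ii) put $f_c(z,x)=\nabla f(c,x)\cdot z$. We apply Lemma 1 to the Borel set
$$Z=\{(f,c,\sigma):\gamma(f)>0,\ \Pi f_c(\sigma,X)=0,\ \Pi\sigma\ne0\},$$
with the $L^2$ metric on $\sigma$. Fix $(f^0,c^0,\sigma^0)\in Z$ and a dense subspace $H$. Write $\Phi=f^0_{c^0}$ and $\gamma=\gamma(f^0)$. We may assume that the first coordinate of $\sigma^0$ satisfies $\Pi\sigma^0_1\neq0$.

*Step 1: finitely many degrees of freedom.* Conditioning on $T$ gives
$$\|\Phi(\sigma',X)-\Phi(\sigma,X)\|\ge\gamma\|\sigma'-\sigma\|. \tag{3}$$
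In case (ii), this follows by differentiating in the definition of $\gamma_t$ at interior points, and by continuity at the boundary.

Choose a finite-dimensional $W\subset L^2(P_X)$ within $\gamma/4$ of every function in Lemma 3. Put
$$\Lambda(c,\sigma)=\big(c,\ \operatorname{proj}_W\Phi(\sigma,X)\big),\qquad k=d+\dim W+1 .$$
Write $\ell=|\Lambda(c,\sigma)-\Lambda(c',\sigma')|$ and $D=f_c(\sigma',X)-f_c(\sigma,X)$.

The conditional expectation of the difference in (3) has norm at most $\ell+\frac\gamma4\|\sigma'-\sigma\|$. For $(f,c)$ near $(f^0,c^0)$, that difference is within $\frac\gamma4\|\sigma'-\sigma\|$ of $D$. Therefore
$$\tfrac\gamma2\|\sigma'-\sigma\|\le\|\Pi D\|+\ell . \tag{4}$$

*Step 2: many constraints.* Let $\omega=\Pi\arctan\sigma_1^0$, which is bounded. Put $v=\mathbb E(\omega\sigma^0_1)$, the expected conditional covariance of $\arctan\sigma_1^0$ and $\sigma_1^0$ given $X$. It is positive because $\arctan$ is strictly increasing and $\Pi\sigma_1^0\ne0$. Put $B=2(\|\sigma^0\|+1)$, and fix $\eta>0$ with
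$$k\eta(1+2B/\gamma)\le v/2 .$$

Partition $\mathcal X$ into grid cells $I$. Let $b_1,\dots,b_k$ be independent random functions that take an independent fair sign on each cell. Put $\omega_i=b_i(X)\omega$, so that $\Pi\omega_i=\omega_i$. Averaging over the signs cancels the cross terms between cells. By Cauchy–Schwarz,
$$\mathbb E_b\big\|\mathbb E\big(\omega_i\nabla\Phi(\sigma^0,X)\mid T\big)\big\|^2\le \sup|\omega|^2\sup|\nabla\Phi|^2\;\mathbb E\max_I\Pr(X\in I\mid T),$$
$$\mathbb E_b\big(\mathbb E[\omega_i\,b_j(X)\sigma_1^0]\big)^2\le\|\omega\sigma_1^0\|^2\max_I\Pr(X\in I)\qquad(i\ne j).$$
By (A2) and dominated convergence, both bounds tend to zero with the mesh. For $i=j$, the inner expectation in the second line equals $v$. Fix a fine grid and signs for which the norms in the first line, and the absolute values of the off-diagonal expectations, are all below $\eta$.

Approximate $b_j$ in $L^2(P_X)$ by a smooth $\tilde b_j$ with $|\tilde b_j|\le1$. The function $z_1\tilde b_j(x)$ is unchanged by the operation $f\mapsto f_c$. Approximate it in $\mathbb B$ by $w_j\in H$, keeping $|w_j|\le2$ and $|\nabla w_j|\le2$. We obtain
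$$\big\|\mathbb E\big(\omega_i\nabla\Phi(\sigma^0,X)\mid T\big)\big\|<\eta,\qquad\big|\mathbb E\big[\omega_i\,(w_j)_{c^0}(\sigma^0,X)\big]-v\delta_{ij}\big|<\eta. \tag{5}$$

*Step 3: comparing two solutions.* Let $(f,c,\sigma)$ and $(f+\theta\cdot w,c',\sigma')$ lie in $Z$ and in a small neighbourhood $U$ of the base point. Subtracting their equations gives
$$\Pi\Big[D+R+\sum_j\theta_j(w_j)_{c'}(\sigma',X)\Big]=0, \tag{6}$$
where $R=f_{c'}(\sigma',X)-f_c(\sigma',X)$. Since $\nabla f$ is Lipschitz and $|c-c'|\le\ell$, we have $\|R\|=O(\ell)$, uniformly on $U$. Also $\|(w_j)_{c'}(\sigma',X)\|\le B$. So (4) and (6) yield
$$\|\sigma'-\sigma\|\le\frac{2B\sqrt k}{\gamma}|\theta|+O(\ell). \tag{7}$$

Write $D=J\cdot(\sigma'-\sigma)$, with $J=\int_0^1\nabla f_c(\sigma+u(\sigma'-\sigma),X)\,du$. As $U$ shrinks, $J$ tends to $\nabla\Phi(\sigma^0,X)$ in $L^2$. Since $\omega_i$ is bounded, the first inequality in (5) holds with $J$ in its place when $U$ is small. Conditioning on $T$ gives
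$$|\mathbb E(\omega_iD)|\le\eta\|\sigma'-\sigma\|.$$
The second inequality in (5) likewise persists at $(c',\sigma')$. Taking inner products of (6) with $\omega_1,\dots,\omega_k$ and using (7), we get
$$(v-k\eta)|\theta|\le\sqrt k\,\eta\|\sigma'-\sigma\|+O(\ell)\le\frac{2Bk\eta}{\gamma}|\theta|+O(\ell).$$
By the choice of $\eta$, $|\theta|=O(\ell)$. This is (2). ∎

*Proof of Theorem 2(a).* By Lemma 2 we may assume $\gamma_T(f)>0$ almost surely. We restrict the design to a large rectangle on which Lemma 4 applies.

Fix a small $\varepsilon>0$, and choose $\gamma>0$ with $\Pr(\gamma_T(f)<2\gamma)\le\varepsilon$. Put $L=\sup|\nabla f|$, $\rho=\min(1/2,\gamma^2/L^2)$ and $\eta=\varepsilon\rho$. Take a rectangle $E_*\times F_0$ from (A1) with probability at least $1-\eta$. Let $E_0=E_*\cap\{t:\gamma_t(f)\ge2\gamma\}$, and define
$$E_{i+1}=\{t\in E_i:\Pr(X\in F_i\mid T=t)\ge1-\rho\},$$
$$F_{i+1}=\{x\in F_i:\Pr(T\in E_{i+1}\mid X=x)\ge\eta\}.$$
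Let $E$ and $F$ be the intersections of these sequences. Then $\Pr(X\in F\mid T=t)\ge1-\rho$ on $E$, and $\Pr(T\in E\mid X=x)\ge\eta$ on $F$.

To bound the mass removed, consider the event
$$\Omega=\{X\notin F_0\}\cup\bigcup_i\{T\in E_{i+1},\ X\in F_i\setminus F_{i+1}\}.$$
It has probability at most $2\eta$, and it contains $\{T\in E_i,X\notin F_i\}$ for every $i$. Each $t\in E_0\setminus E$ thus has $\Pr(\Omega\mid T=t)>\rho$, so $P_T(E_0\setminus E)\le2\varepsilon$. It follows that $E\times F$ has probability at least $1-3\varepsilon-3\eta\ge1-5\varepsilon$.

Condition the design on $E\times F$. Its marginals have densities bounded above and below on $E$ and $F$. Its operator $u\mapsto1_F\mathsf Q(1_Eu)/\mathsf Q1_E$ is compact, and its audiences have no atoms. Its value of $\gamma(f)^2$ is at least $4\gamma^2-\rho L^2>0$.

This rectangle depends on $f$. However, positivity of $\gamma(f)$ for a fixed rectangle is an open condition, and $\mathbb B$ is separable. So for each $\varepsilon=1/j$, countably many such rectangles serve all the $f$ under consideration. Discard the negligible sets that Lemma 4 gives for these rectangles.

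For any remaining $f$, a solution $\sigma$ agrees with a function of $X$ on events of probability arbitrarily close to one. Since $\sigma$ is bounded, $\Pi\sigma=0$. The design is separated, so $\sigma$ is constant. ∎

*Proof of Theorem 2(b).* Take $f$ with $\gamma=\gamma(f)>0$ and with both properties in Lemma 4. We claim that for some $K_0$,
$$\|\sigma-\mathbb E\sigma\|\le K_0\|\Pi f(\sigma,X)\|\qquad\text{for all }\sigma. \tag{8}$$
Otherwise there are $\sigma_i$ with means $c_i$ and $r_i=\|\sigma_i-c_i\|>0$ such that $\|\Pi f(\sigma_i,X)\|/r_i\to0$. We pass to subsequences as needed.

By Lemma 3, $\mathbb E(f(\sigma_i,X)\mid X)$ converges. Hence $f(\sigma_i,X)$ converges, and so does $\sigma_i$, by (3). Its limit solves the matching equation. By Lemma 4(i) and separation, the limit is a constant $c$.

Put $u_i=(\sigma_i-c_i)/r_i$ and $D_i=[f(\sigma_i,X)-f(c_i,X)]/r_i$. Then $\Pi D_i\to0$ and $\|D_i\|\ge\gamma$. By Lemma 3, $D_i$ converges in norm to some $D\ne0$ with $\Pi D=0$. Also, $u_i$ converges weakly to some $u\in L^2(P_T;\mathbb R^d)$ of mean zero.

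Now $D_i=J_i\cdot u_i$, where the averaged gradients $J_i$ converge in $L^2$ to $\nabla f(c,X)$. Testing against bounded functions gives $D=\nabla f(c,X)\cdot u$. By Lemma 4(ii) and separation, $u$ is constant, hence zero. This contradicts $D\ne0$ and proves (8).

Finally,
$$\|f(\sigma(T'),X)-f(\sigma(T),X)\|\le\sqrt2\,L\|\sigma-\mathbb E\sigma\|,\qquad\|\Pi f(\sigma,X)\|\le\|f(\sigma,X)-y(X)\|.$$
So (1) holds with $K=(1+\sqrt2LK_0)^2$. ∎

The result also covers weak overlap. Apply it to $(T,V)$, with $V$ an independent uniform variable. One constant in (1) then serves every noisy version of $T$. If a little extra noise restores overlap in Example 1, this constant stays bounded as the noise vanishes, although the importance weights diverge.

## 5 A contrastive algorithm for learning portable treatment representations

The representation in Theorem 1(b) fails because it retains part of the style. We ask instead that any value of the representation can be written into any treatment without making that treatment impossible for its recipient.

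**Definition 4 (Portable representation).** Let $A\sim P_{\psi(T)}$ be independent of $(T,X)$. A Borel map $\psi$ is *portable* if:

- **(P1)** $P_{\psi(T),X}\ll P_{A,X}$;
- **(P2)** some Borel editing map $s$ satisfies $\psi(s(A,T))=A$ almost surely and $P_{s(A,T),X}\ll P_{T,X}$.

Portability depends only on the observed design. In every model of Definition 1, the causal latent is portable, with $s(a,t)=m(a,n(t))$.

**Theorem 3.** *Assume (A1) and (A2). For generic $f$, the CATE is identified if and only if the design is separated.*

*In that case, let $\psi$ be portable and let $g$ be Borel, with $g(\psi(T),X)=\mathbb E(Y\mid T,X)$ almost surely. Then*
$$g(\psi(t),x)=\mu(t,x)\qquad\text{for }P_T\otimes P_X\text{-almost every }(t,x).$$
*Moreover, the representation $t\mapsto g(\psi(t),\cdot)\in L^2(P_X)$ is almost surely an injective function of $T_C$, so it block-identifies the causal latents.*

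*Proof.* Necessity is Theorem 1(a). Suppose the design is separated. By (P2),
$$g(A,X)=f\big(c(s(A,T)),X\big)\quad\text{almost surely}.$$
For almost every $a$, Theorem 2(a) therefore applies to $\sigma(t)=c(s(a,t))$. This map is almost surely equal to its mean $\phi(a)$. Thus $g(a,x)=f(\phi(a),x)$ for $P_{A,X}$-almost every $(a,x)$.

By (P1), the same identity holds at $(\psi(T),X)$. Hence $f(c(T),X)=f(\phi(\psi(T)),X)$ almost surely. Since $\gamma_T(f)>0$, we get $c(T)=\phi(\psi(T))$. Substituting gives the displayed identity in the theorem. The map $c\mapsto f(c,\cdot)\in L^2(P_X)$ is injective because $\gamma_T(f)>0$.

Finally, the causal latent and response of any competing model form such a pair $(\psi,g)$. That model therefore has the true CATE. ∎

To use this with finite data, assume $|Y|\le1$ and strengthen latent overlap to
$$\kappa^{-1}\le\frac{dP_{T_C,T_{nC},X}}{d(P_{T_C}\otimes P_{T_{nC},X})}\le\kappa. \tag{9}$$
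Example 1 satisfies (9) for some $\kappa$.

Let $\mathcal H$ be a class of triples $(\psi,s,g)$ with $\psi(s(a,t))=a$ and $|g|\le1$. For instance, $\psi$ can be one output block of an invertible network, and $s$ can replace that block and invert. Each triple has a predictor $h(t,x)=g(\psi(t),x)$.

From three independent observations, form the edited treatments $T_{ij}=s(\psi(T_i),T_j)$. These combine the content of $T_i$ with the style of $T_j$. The algorithm contrasts how much two predictors disagree on original and edited samples.

> **Algorithm 1.** Contrastive regression with edited treatments.
>
> **Input:** $3n$ independent observations, class $\mathcal H$, bound $\kappa$, tolerance $\varepsilon$.
>
> 1. Split the observations into $n$ groups of three. Write $\widehat{\mathbb E}$ for the average over groups.
> 2. Keep a member of $\mathcal H$, with predictor $h$, if for every predictor $h'$ in the class the function $e=(h-h')^2$ satisfies
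> $$\widehat{\mathbb E}\,e(T_{21},X_1)\le3\kappa\big[\widehat{\mathbb E}\,e(T_1,X_1)+\varepsilon\big],$$
> $$\widehat{\mathbb E}\,e(T_{12},X_1)\le3\kappa\big[\widehat{\mathbb E}\,e(T_{23},X_1)+\varepsilon\big].$$
> 3. Among those kept, choose $\hat h$ minimising $\widehat{\mathbb E}(h(T_1,X_1)-Y_1)^2$ to within $\varepsilon$.
>
> **Output:** $\hat\tau(t,t',x)=\hat h(t,x)-\hat h(t',x)$.

Suppose that $M$ balls of radius $1/n$ in the supremum norm cover all the functions averaged in steps 2 and 3. For a finite class, $M\le5|\mathcal H|^2$. If these functions are uniformly Lipschitz in a parameter from a bounded subset of $\mathbb R^b$, then $\log M=O(b\log n)$.

**Theorem 4.** *Let the design be regular and separated, and let $f$ be generic. Assume (9), $|Y|\le1$, and that $\mathcal H$ contains the true triple. Take $\varepsilon=K_1\log(2M/\delta)/n$ for a sufficiently large absolute constant $K_1$. With probability at least $1-\delta$,*
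$$\int(\hat\tau-\tau)^2\,d(P_T\otimes P_T\otimes P_X)\le K_2\,\kappa^2\,\frac{\log(2M/\delta)}{n},$$
*where $K_2$ depends only on $f$ and the design.*

*Proof.* Let $G$ be a function averaged in step 2, or an excess loss $(h(T_1,X_1)-Y_1)^2-(\mu(T_1,X_1)-Y_1)^2$. Then $|G|\le4$ and $\mathbb EG^2\le16\,\mathbb EG$. Bernstein's inequality and a union bound over the cover show that, with probability at least $1-\delta$,
$$|\widehat{\mathbb E}G-\mathbb EG|\le\tfrac12\mathbb EG+\tfrac14\varepsilon\qquad\text{for all such }G. \tag{10}$$
We work on this event.

For the true editing map and any $e\ge0$, (9) gives
$$\mathbb E\,e(T_{21},X_1)\le\kappa\,\mathbb E\,e(T_1,X_1),\qquad\mathbb E\,e(T_{12},X_1)\le\kappa\,\mathbb E\,e(T_{23},X_1).$$
By (10), the true triple is kept.

Now use the selected triple and put $e=(\hat h-\mu)^2$. Expectations are over fresh observations, and $\lesssim$ hides constants depending only on $f$ and the design. Step 3, the first constraint and (10) give
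$$\mathbb E\,e(T_1,X_1)\lesssim\varepsilon,\qquad\mathbb E\,e(T_{21},X_1)\lesssim\kappa\varepsilon .$$
Condition on $T_2$, and apply (1) with $\sigma(t)=c(s(\psi(T_2),t))$ and $y=\hat h(T_2,\cdot)$. This gives
$$\mathbb E\,e(T_{23},X_1)\le K\,\mathbb E\,e(T_{21},X_1)\lesssim\kappa\varepsilon .$$
The second constraint and (10) then give $\mathbb E\,e(T_{12},X_1)\lesssim\kappa^2\varepsilon$.

Since $\hat h(T_{12},\cdot)=\hat h(T_1,\cdot)$, conditioning on $(T_1,T_2)$ yields
$$\gamma(f)^2\,\mathbb E|c(T_1)-c(T_{12})|^2\le\mathbb E|\mu(T_1,X_1)-\mu(T_{12},X_1)|^2\le2\,\mathbb E\,e(T_1,X_1)+2\,\mathbb E\,e(T_{12},X_1).$$
The pair $(T_{12},X_3)$ has the same law as $(T_{23},X_1)$. Therefore
$$\mathbb E\,e(T_1,X_3)\le2\,\mathbb E\,e(T_{12},X_3)+2L^2\,\mathbb E|c(T_1)-c(T_{12})|^2\lesssim\kappa^2\varepsilon .$$
The squared CATE error is at most four times the left side. ∎

Up to its constant, this is the standard least-squares bound for an experiment that assigns treatments independently of covariates.

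## 6 Related work

The model and the idea of matching on covariates and outcomes are due to Corcoll et al. (2024), who build on the block identifiability theorem of von Kügelgen et al. (2021). Kaddour et al. (2021), Harada and Kashima (2021) and Nabi et al. (2022) develop estimators for structured or multidimensional treatments, without identification results outside the support. Wibisono and Wang (2026) handle missing support by choosing interventions that reweight only supported treatments. Our target is the CATE of the full treatment.

Existing extrapolation theorems restrict how the arguments interact. They use additivity (Dong and Ma, 2023; Lachapelle et al., 2023; Zhang et al., 2024), bilinear structure with fully observed blocks (Simchowitz et al., 2023), or a known composition rule (Wiedemer et al., 2023). Pimentel-Alarcón et al. (2015) characterise the finite observation patterns that identify a generic linear subspace. To our knowledge, Theorems 2 and 3 are the first such results for an unknown, generic smooth interaction and a singular design.

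Definition 3 is the *measurable separability* used by Florens et al. (2008), or zero common information in the sense of Gács and Körner (1973). It is the classical condition for identifying an additive model, and compactness of $\mathsf Q$ is a standard assumption in that theory (Breiman and Friedman, 1985). Theorem 3 shows that the same condition governs a generic nonadditive response.

Several of our tools have earlier sources. Lemma 2 is an embedding argument of the kind in Sauer et al. (1991). Lemma 4 follows the strategy of infinite-dimensional transversality (Smale, 1965), particularly the use of an infinite-dimensional cokernel and oscillating test functions by Henry (2005). We argue directly because $\sigma\mapsto f(\sigma,X)$ is generally not Fréchet differentiable on $L^2$. The proof of Theorem 2 also uses the usual pruning of low-degree vertices and the compactness proof of Poincaré inequalities. Independent support (Wang and Jordan, 2024), swapping latent blocks (Mathieu et al., 2016) and testing with squared disagreements (Mansour et al., 2009) are established ideas.

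## 7 Examples

Two examples show that separation alone is not enough.

**Genericity cannot be dropped from Theorem 2.** Let $X$ be uniform on the unit sphere in $\mathbb R^3$. Let $T_{nC}$ be uniform on the circle of unit vectors $n$ with $n\cdot X=1/2$, and let $T_C$ be independent of both. The averaging operator has the Legendre values $P_l(1/2)$ as eigenvalues. These tend to zero and have modulus below one for $l\ge1$, and the design is regular and separated. The response $f(c,x)=c\cdot x$ has $\gamma(f)>0$. Yet $\sigma(t)=n(t)$ is nonconstant and satisfies $f(\sigma(T),X)=1/2$.

**Condition (A2) cannot be dropped from Theorem 3.** Let $d\ge2$, with two styles and three covariate values. Suppose $x_1$ receives only the first style, $x_3$ only the second, and $x_2$ both. This design is separated and satisfies (A1).

For generic $f$, the vectors $\nabla f(0,x_1)$ and $\nabla f(0,x_2)$ are independent. Some diffeomorphism $\phi$ of $\mathcal C$, equal to the identity outside a small neighbourhood of $0$, then preserves $f(\cdot,x_2)$ and changes $f(\cdot,x_1)$. Relabel the causal latent by $\phi$ in the second style, and replace $f(\cdot,x_3)$ by $f(\phi^{-1}(\cdot),x_3)$. The observed law is unchanged, but the CATE at $x_1$ is different.

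## 8 Conclusion

For generic responses and designs satisfying (A1) and (A2), overlap is needed only for the unknown causal latents of a structured treatment. The latents and their effect are identified when treatment and covariates share no nonconstant function, and the effect is not identified otherwise. For regular designs, extrapolation costs only a constant factor in squared error.

Three questions remain. The constant in (1) comes from compactness and is not explicit. Algorithm 1 has a statistical guarantee, but we make no claim about its running time. We also do not know whether (A1) can be removed.
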